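\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Short Proofs for the Domains of Attraction\\ on Countable Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang classified distributions on a countable alphabet by the behavior of $t_n=\sum_k np_k(1-p_k)^n$. We prove this classification in a few lines per theorem, without Poisson approximation, transform methods or a Tauberian theorem. Comparing the sample sizes $n,2n,3n,\ldots$ shows that $t_n$ has no finite limit when the support is infinite. This gives both the characterization of finite alphabets and the oscillation under geometric tails. All bounds for thin tails come from placing rectangles under a single decreasing curve. One of Zhang's statements needs a correction: the hypothesis $p_k\ge ck^{-\lambda}$ by itself guarantees $t_n\to\infty$ if and only if $\lambda\le2$. Exact power tails give divergence for every $\lambda>1$.
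\end{abstract}

\section{Introduction and Summary.}

Let $P=\{p_k;k\ge1\}$ be a probability distribution on a countable alphabet $\mathscr X$, and let $K\le\infty$ be the number of letters with positive probability. After $n$ independent draws from $P$, the next draw is a new letter with probability $\sum_kp_k(1-p_k)^n$. Zhang (2015) multiplies this probability by $n$ to obtain the \emph{tail index}
\[
 t_n=t_n(P)=\sum_{k\ge1}np_k(1-p_k)^n ,
\]
and sorts distributions as follows.

\begin{definition}[Zhang]
Domain 0 consists of the distributions with $t_n\to0$, Domain 1 of those with $0<\limsup t_n<\infty$, and Domain 2 of those with $t_n\to\infty$. The remaining distributions make up Domain $T$.
\end{definition}

The main result of that paper is a classification in four parts, its Theorems 1--4. (All references are to the arXiv version.)
\begin{enumerate}
\item[Z1.] $P$ is in Domain 0 if and only if $K<\infty$.
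\item[Z2.] If $p_k\ge ck^{-\lambda}$ for all large $k$, where $c>0$ and $\lambda>1$, then $P$ is in Domain 2.
\item[Z3.] If $p_k=ca^{-k}$ for all large $k$, where $c>0$ and $a>1$, then $t_n$ is bounded and has no limit.
\item[Z4.] A distribution dominated by a member of Domain 1, in the sense of Definition \ref{dom} below, is in Domain 1.
\end{enumerate}

\begin{remark}
Most of Zhang's work goes into Z2 and Z3. For Z2 he replaces $(1-p)^n$ by $e^{-np}$, applies an Euler--Maclaurin lemma and evaluates a gamma integral. For Z3 he follows the position of $1/n$ among the $p_k$ and expresses the subsequential limits of $t_n$ through a two-sided series. That this series is a non-constant function is asserted there without proof.
\end{remark}

\begin{remark}
The closest earlier work concerns the Poisson analogue $\sum_k sp_ke^{-sp_k}$ of $t_n$ in the occupancy scheme of Karlin (1967). The shortest earlier route to non-convergence that we know is in Gnedin, Hansen and Pitman (2007, Lemma 1, Proposition 19 and Example 16). One passes to the Poisson analogue, applies Karamata's Tauberian theorem, and observes that $x^{-1}\sum_{p_k\le x}p_k$ oscillates. That route also adapts to arbitrary infinite supports, so our contribution in Theorem \ref{t1} is the proof. The related oscillation of the probability of a unique maximum has been treated by Rice's method in Kirschenhofer and Prodinger (1996), and by Poissonization and the Tauberian theorem in Athreya and Fidkowski (2000).

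Criteria for boundedness are in Bogachev, Gnedin and Yakubovich (2008), Barbour and Gnedin (2009), and Berend and Kontorovich (2012). They are proved through Laplace integrals or dyadic decompositions. In particular, the Poisson versions of the ratio test and of the constants in Theorem \ref{t3} are contained in Section 4 of Barbour and Gnedin.
\end{remark}

\begin{remark}
Several devices below are borrowed. Passing from powers to polynomials is the opening step of Karamata (1930). We need neither his approximation step nor his conclusion, because one peaked polynomial, the classical Landau kernel, gives a contradiction. The choice $n\approx1/p_k$ is used by Zhang and by Gnedin, Hansen and Pitman. Estimating $t_n$ by the mass of the rare letters goes back at least to Ohannessian and Dahleh; see inequality (1.9) in Decrouez, Grabchak and Paris (2018). The dyadic count at the end of Theorem \ref{t2} follows Barbour and Gnedin, and Example \ref{ex} is a variant of Karlin's block construction.
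\end{remark}

The primary results of this note are the following.
\begin{enumerate}
\item Z1, Z3 and Z4 are proved at full strength. Z1 and the non-convergence in Z3 share one argument, which uses nothing about the shape of the tail. Z4 and the bound in Z3 share one inequality.
\item Z2 is proved as stated for $\lambda\le2$, by a counting argument. The same count covers exact power tails for every $\lambda>1$.
\item Z2 is false as stated for every $\lambda>2$, so this part cannot be proved at its stated strength. Its hypothesis does always imply $\limsup t_n=\infty$.
\end{enumerate}
The same arguments recover Zhang's further results: exponential decay in Domain 0, the bound $\limsup t_n\ge e^{-1}$ outside Domain 0, a positive lower bound under geometric tails, and the existence of a distribution in Domain $T$.

Section 2 contains the proofs, which use none of the results cited above. Section 3 gives the counterexample to Z2, and Section 4 is a statistical comment.

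\section{Main Results.}

For a polynomial $g$, put
\[
 T_n(g)=\sum_{k\ge1}np_k(1-p_k)^n\,g\bigl((1-p_k)^n\bigr).
\]
The series converges absolutely, it is linear in $g$, and $T_n(1)=t_n$.

\begin{lemma}\label{l1}
If $K=\infty$ and $g\ge0$ on $[0,1]$, then $\limsup_nT_n(g)\ge e^{-1}g(e^{-1})$.
\end{lemma}

\begin{proof}
Let $k\to\infty$ through the support of $P$ and take $n=\lfloor1/p_k\rfloor$. Then $n\to\infty$, $np_k\to1$ and $(1-p_k)^n\to e^{-1}$. So the $k$th term of $T_n(g)$ tends to $e^{-1}g(e^{-1})$, and the other terms are non-negative.
\end{proof}

\begin{theorem}\label{t1}
If $K<\infty$, then $t_n\to0$ exponentially fast. If $K=\infty$, then $\limsup t_n\ge e^{-1}$ and $t_n$ has no finite limit.
\end{theorem}

\begin{proof}
If $K<\infty$ and $p$ is the least positive $p_k$, then $t_n\le n(1-p)^n$.

Let $K=\infty$. Lemma \ref{l1} with $g=1$ gives $\limsup t_n\ge e^{-1}$. Suppose that $t_n\to L<\infty$. For every integer $j\ge1$,
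\[
 T_n(x^{j-1})=\frac{t_{jn}}{j}\longrightarrow\frac Lj=L\int_0^1x^{j-1}\,dx .
\]
By linearity $T_n(g)\to L\int_0^1g$ for every polynomial $g$. Lemma \ref{l1} with $g(x)=[1-(x-e^{-1})^2]^r$ now gives
\[
 e^{-1}\le L\int_0^1\bigl[1-(x-e^{-1})^2\bigr]^r\,dx\qquad(r=1,2,\ldots).
\]
The integral tends to $0$ as $r\to\infty$ by bounded convergence, a contradiction.
\end{proof}

This proves Z1. We turn to Domain 2, where it is enough to count rare letters. For $n\ge2$ we have $(1-1/n)^n\ge1/4$, and hence
\begin{equation}\label{rare}
 t_n\ge\frac n4\sum_{k:\,p_k\le1/n}p_k .
\end{equation}

\begin{theorem}\label{t2}
Suppose that $p_k\ge ck^{-\lambda}$ for all $k\ge k_0$, where $c>0$, $\lambda>1$ and $k_0$ is a positive integer. Then $t_n\to\infty$ under either of the conditions
\begin{enumerate}
\item[(a)] $\lambda\le2$;
\item[(b)] $p_k=o(k^{1-\lambda})$.
\end{enumerate}
With no further condition, $\limsup t_n=\infty$.
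\end{theorem}

\begin{proof}
Let $N=N(n)=k_0+\#\{k:p_k>1/n\}$. At least $N$ of the indices $k\le2N$ satisfy both $k>k_0$ and $p_k\le1/n$, and each of them has $p_k\ge c(2N)^{-\lambda}$. By (\ref{rare}),
\[
 t_n\ge\frac{c}{2^{\lambda+2}}\cdot\frac{n}{N^{\lambda-1}} .
\]
So it suffices to show that $N^{\lambda-1}/n\to0$. Under (a), dominated convergence gives
\[
 \frac{N^{\lambda-1}}n\le\frac Nn\le\frac{k_0}n+\sum_k\min\Bigl(p_k,\frac1n\Bigr)\longrightarrow0 .
\]
Under (b), for each $\varepsilon>0$ we have $p_k\le\varepsilon k^{1-\lambda}$ for all large $k$. Hence $N\le(\varepsilon n)^{1/(\lambda-1)}+O(1)$, and $\limsup N^{\lambda-1}/n\le\varepsilon$.

For the last claim, suppose that $t_n\le u$ for all $n$. By (\ref{rare}) with $n=2^i$, each interval $(2^{-i-1},2^{-i}]$, $i\ge1$, contains $p_k$ for at most $8u$ indices $k$. Thus $\#\{k:p_k>2^{-j}\}\le1+8uj$. By hypothesis this count is at least $(c2^j)^{1/\lambda}-k_0$, which is impossible for large $j$.
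\end{proof}

Both of Zhang's model thick tails are therefore in Domain 2 for every $\lambda>1$. The tail $p_k=ck^{-\lambda}$ satisfies (b). The tail $p_k=c(k\ln^\lambda k)^{-1}$ eventually exceeds $k^{-2}$, so (a) applies with exponent $2$.

For Domain 1, write $w_n(x)=n(1-x)^n$, so that $t_n=\sum_kp_kw_n(p_k)$. The function $w_n$ decreases on $[0,1]$ and has integral $n/(n+1)$. Therefore
\begin{equation}\label{rect}
 (p-q)\,w_n(p)\le\int_q^pw_n\quad(0\le q\le p\le1),\qquad\text{and}\qquad\int_0^1w_n<1 .
\end{equation}

\begin{theorem}\label{t3}
Suppose that $0<p_{k+1}\le p_k/a$ for all $k\ge k_0$, where $a>1$. Then $P$ is in Domain 1, and
\[
 \liminf t_n<\limsup t_n\le\frac a{a-1}.
\]
If $p_k=ca^{-k}$ for all $k\ge k_0$, then also $\liminf t_n\ge1/(a-1)$.
\end{theorem}

\begin{proof}
By (\ref{rect}),
\[
 \Bigl(1-\frac1a\Bigr)\sum_{k\ge k_0}p_kw_n(p_k)
 \le\sum_{k\ge k_0}(p_k-p_{k+1})\,w_n(p_k)\le\int_0^{p_{k_0}}w_n<1 .
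\]
Each of the finitely many other terms of $t_n$ tends to $0$, so $\limsup t_n\le a/(a-1)$. By Theorem \ref{t1}, this upper limit is positive and $t_n$ does not converge.

In the geometric case $p_k-p_{k+1}=(a-1)p_{k+1}$, and the upper rectangles give
\[
 (a-1)\,t_n\ge\sum_{k\ge k_0}(p_k-p_{k+1})\,w_n(p_{k+1})\ge\int_0^{p_{k_0}}w_n\longrightarrow1 .\qedhere
\]
\end{proof}

This proves Z3. Inequality (\ref{rect}) also handles Zhang's notion of dominance.

\begin{definition}[Zhang]\label{dom}
Let $P$ and $Q$ have infinite supports, and list the positive probabilities of $Q$ as $q_1\ge q_2\ge\cdots$. Then $Q$ \emph{dominates} $P$ if the counts $\#\{i:q_{k+1}<p_i\le q_k\}$, $k\ge1$, have a common finite bound $M$.
\end{definition}

\begin{theorem}\label{t4}
If $Q$ is in Domain 1 and dominates $P$, then $P$ is in Domain 1.
\end{theorem}

\begin{proof}
Put $q_0=1$. Only finitely many $p_i$ exceed $q_1$, so after enlarging $M$ the bound in Definition \ref{dom} holds for $k=0$ too. For $q_{k+1}<p\le q_k$, write $p=q_{k+1}+(p-q_{k+1})$. Monotonicity of $w_n$ and (\ref{rect}) give
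\[
 p\,w_n(p)\le q_{k+1}w_n(q_{k+1})+\int_{q_{k+1}}^{q_k}w_n .
\]
The intervals $(q_{k+1},q_k]$, $k\ge0$, partition $(0,1]$. Summing over the positive $p_i$ therefore yields
\[
 t_n(P)\le M\,[\,t_n(Q)+1\,].
\]
So $t_n(P)$ is bounded, and its upper limit is positive by Theorem \ref{t1}.
\end{proof}

This proves Z4. Zhang obtains his remaining thin tails from Z4 and four separate verifications of dominance. Here they follow directly.

\begin{corollary}
Let $c>0$, $\lambda>0$ and $r\in\mathbb R$. If $p_k=ck^re^{-\lambda k}$ for all large $k$, or $p_k=ce^{-\lambda k^2}$ for all large $k$, then $P$ is in Domain 1 and $t_n$ has no limit.
\end{corollary}

\begin{proof}
The ratio $p_{k+1}/p_k$ tends to $e^{-\lambda}$ or to $0$, so Theorem \ref{t3} applies.
\end{proof}

\section{A Constructed Example.}

A single construction shows that Domain $T$ is not empty and that Z2 fails for every $\lambda>2$, even for strictly decreasing probabilities. For $\lambda>4$, a counterexample can also be extracted from the blocks in Proposition 4.4 of Barbour and Gnedin (2009).

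\begin{example}\label{ex}
Given $\lambda>2$, choose $1<\mu<\nu<\lambda-1$. Let $m_0=0$ and $m_j=2^{j!}$ for $j\ge1$, and define
\[
 p_k=c\,\bigl(k^{-\lambda}+m_j^{-\mu}\bigr)\qquad\text{for }m_{j-1}<k\le m_j .
\]
Since $\sum_{j\ge1}m_j^{1-\mu}<\infty$, we can choose $c>0$ to make the total mass one. The sequence is strictly decreasing, and
\[
 ck^{-\lambda}\le p_k\le2ck^{-\mu}\qquad(k\ge1).
\]

Take $n=\lceil m_j^\nu\rceil$ and let $j\to\infty$. Every $k\le m_j$ has $p_k\ge cm_j^{-\mu}$, so these letters together contribute at most $n\exp(-cm_j^{\nu-\mu})$ to $t_n$. This tends to $0$. The other letters have total mass at most
\[
 c\sum_{k>m_j}k^{-\lambda}+c\sum_{i>j}m_i^{1-\mu}
 =O(m_j^{1-\lambda})+O(m_{j+1}^{1-\mu})=O(m_j^{1-\lambda}),
\]
where we used $m_{i+1}\ge2m_i$ and then $m_{j+1}=m_j^{\,j+1}$. Their contribution to $t_n$ is $O(m_j^{\nu+1-\lambda})$, which also tends to $0$.

Hence $\liminf t_n=0$. Theorem \ref{t2} gives $\limsup t_n=\infty$, so $P$ is in Domain $T$.
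\end{example}

Thus the threshold $2$ in condition (a) is best possible. The exponent in condition (b) is also best possible for $\lambda>2$, because $\mu$ may be arbitrarily close to $\lambda-1$.

The gap in the original proof of Z2 is at the end of its Case 2. A limit computed for a sum over $\{k:ck^{-\lambda}\le1/(n+1)\}$ is applied there to the sum over $\{k:p_k\le1/(n+1)\}$. The second set can omit almost all of the first sum.

\section{A Statistical Implication.}

The expected number of letters seen exactly once in $n+1$ draws equals $(1+1/n)\,t_n$. This count is the numerator of Turing's formula for the unseen mass (Good, 1953). By Theorem \ref{t1}, there is no distribution under which its mean tends to a finite positive constant. By Example \ref{ex}, its mean can come arbitrarily close to zero at arbitrarily large sample sizes even when every $p_k$ lies above a power law. A shortage of singletons at one sample size therefore does not, without a regularity assumption, exclude a thick tail.

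\end{document}
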